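# How Far the Chain Rule Fails for Lempel–Ziv Complexities of Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage compression of a pair of individual sequences $(x^n,y^n)$ involves three normalized LZ78 complexities: that of $x^n$, that of $y^n$ given $x^n$, and that of the pair. They obey no chain rule. We ask which triples of values they can take, and we characterize the limiting region, as $n\to\infty$, for any two finite alphabets with at least two letters each. For alphabets of equal size, including the binary case, we list all facets of the region, and there are infinitely many. If the first alphabet size is at least the square of the second, the region is an explicit polytope. We also find the least asymptotic joint complexity when $x^n$ is LZ-incompressible and $y^n$ is LZ-incompressible given $x^n$. It is determined by the rotation number of an explicit circle map. The pair is forced to be incompressible if and only if the second alphabet size is an integer power of the first.

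## 1. Introduction

The Lempel–Ziv (LZ) complexity [1] and its conditional version [2], [3] take the places of entropy and conditional entropy when the data are individual sequences. Both appear in Merhav's theory of successive refinement [4]. There, a coarse reproduction $x^n$ is sent at rate about $\rho_{\rm LZ}(x^n)$, and a fine reproduction $y^n$ is then sent at rate about $\rho_{\rm LZ}(y^n|x^n)$. The total rate of a finite-state encoder has two asymptotic lower bounds: the sum of these two quantities, and the joint complexity $\rho_{\rm LZ}(x^n,y^n)$. The second comment after Theorem 1 of [4] points out that no chain rule connects the two bounds.

Other work recovers a chain rule by restarting the algorithm on blocks. This is done in [5] for infinite sequences in a double limit, and in [6] for finite sequences, with different block lengths on the two sides of each inequality. The more recent work [7] treats successive refinement by random coding. For a single sequence, Lagarde and Perifel [8] showed that the parsing is fragile: one extra initial bit can raise the compression ratio from zero to at least $1/6075$. To our knowledge, the relations that do hold among the three complexities of one and the same pair have not been determined.

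In this paper we determine them, up to terms that vanish as $n\to\infty$. For all finite alphabets, the possible triples are those of a geometric problem about two partitions of an interval (Theorem 1). We then solve this problem in three cases.

The first case concerns incompressible sequences. In algorithmic randomness, van Lambalgen's theorem [9] says that if $x$ is random and $y$ is random given $x$, then the pair is random. The LZ analogue turns out to depend on the arithmetic of the alphabet sizes (Theorem 2). It holds for a binary $x$ and a quaternary $y$, but fails for a binary $x$ and a ternary $y$.

In the second case, the alphabet size of $x$ is at least the square of that of $y$, and two inequalities suffice beyond the elementary ones (Theorem 3). In the third, the alphabets have equal size, and we find an infinite, complete list of inequalities (Theorem 4). For Shannon entropy, Matúš [10] showed that infinitely many linear inequalities are needed for four random variables. Here two binary sequences are enough.

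Two of our tools have precedents. De Bruijn words, and short strings inserted adaptively to control two parsings at once, are used in [8]. The potential functions in the proof of Theorem 4 follow the method of effective potentials for one-dimensional ground states [11].

The paper is organized as follows. Section 2 fixes notation and poses the problem, and Section 3 collects known facts. Section 4 treats general alphabets, Section 5 treats incompressible sequences, and Section 6 gives the two explicit regions.

## 2. Notation Conventions and Problem Formulation

The sequences $x^n$ and $y^n$ take values in alphabets $\mathcal X$ and $\mathcal Y$ of sizes $\beta\ge2$ and $\gamma\ge2$. Each alphabet contains a letter $0$. Logarithms are to base 2, $|u|$ is the length of a string $u$, and $t^+=\max\{t,0\}$. We set

$$A=\log\beta,\qquad B=\log\gamma,\qquad \kappa=\frac BA,\qquad \sigma=\frac1{1+\kappa},\qquad L=\log n .$$

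The notation $\tilde O(\cdot)$ hides a fixed power of $L$.

Incremental parsing cuts a sequence into *phrases*, each being the shortest next string that is not an earlier phrase. The phrases found so far form the *dictionary*. An unfinished last phrase is not counted. Let $c(x^n)$ be the number of phrases of $x^n$, called $x$-phrases. Let $c(x^n,y^n)$ be the number of phrases of the sequence of pairs $(x_t,y_t)$, called joint phrases. Let $c_w$ be the number of joint phrases whose $x$-part is the string $w$. As in [4], define

$$R_1=\rho_{\rm LZ}(x^n)=\frac{c(x^n)\log c(x^n)}n,\qquad R_2=\rho_{\rm LZ}(y^n|x^n)=\frac1n\sum_w c_w\log c_w,$$

$$R_0=\rho_{\rm LZ}(x^n,y^n)=\frac{c(x^n,y^n)\log c(x^n,y^n)}n ,$$

and write $\mathbf R(x^n,y^n)=(R_1,R_2,R_0)$. A chain rule would say that $R_0=R_1+R_2$.

Our objective is to find the set $\mathcal G$ of all limit points of $\mathbf R(x^n,y^n)$ as $n\to\infty$, where the pair may be chosen anew for each $n$. A linear inequality holds on $\mathcal G$ exactly when it holds for all pairs of length $n$ up to a uniform $o(1)$ term. The elementary constraints define the box

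$$\mathcal B=\{(R_1,R_2,R_0):\ 0\le R_1\le A,\ \ 0\le R_2\le B,\ \ 0\le R_0-R_2\le A\}.$$

## 3. Background

A dictionary contains every nonempty prefix of each of its members. Hence an unfinished phrase has length at most $\sqrt{2n}$. The number of phrases is $O(n/L)$ [1], and any count $c=O(n/L)$ satisfies

$$c\log c=cL-o(n).\tag{1}$$

We use a theorem of Lempel [12] (see also [13, Theorem 5]): for every $k\geq1$ and $1\le P\le\beta^k$, there is a cyclic string of length $P$ over $\mathcal X$ whose $P$ blocks of length $k$ are distinct.

We also use Poincaré's rotation number [14, Chapter 11]. If $f$ is an increasing homeomorphism of the real line with $f(z+1)=f(z)+1$, then there is a number $\omega$ such that

$$|f^r(z)-z-r\omega|\le1\qquad\text{for all } z \text{ and all } r\ge1,\tag{2}$$

where $f^r$ is the $r$-th iterate.

## 4. The Region for General Alphabets

Call the unit intervals $[j-1,j]$, with $j$ an integer, *cells*. For $z\le z'$, let $m(z,z')$ be the greatest length of an intersection of $[z,z']$ with a cell.

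A *pattern* consists of division points $0=z_0\le z_1\le\dots\le z_M=N$, with $N$ an integer, and of numbers $s_i,\tau_i$ attached to each *segment* $[z_{i-1},z_i]$. With $\ell_i=z_i-z_{i-1}$ and $m_i=m(z_{i-1},z_i)$, these numbers must satisfy

$$m_i\le s_i\le1,\qquad \tau_i\ge\max\{\ell_i,\ (1-s_i)/\kappa\}.\tag{3}$$

Put $D_i=s_i+\kappa\tau_i-1\ge0$, and let $S,T,D$ be the sums of the $s_i,\tau_i,D_i$. The *point* of a pattern with $T>0$ is

$$\frac AT\,(N,\ M-S,\ M).$$

Let $\mathcal P$ be the closure of the set of all such points.

**Theorem 1.** *For all $\beta,\gamma\ge2$,*
$$\mathcal G=\mathcal B\cap\mathcal P .$$
*This set is convex, and each of its points is approached by suitable pairs of every length $n\to\infty$.*

**Discussion.**

1. Cells stand for $x$-phrases and segments for joint phrases. A joint phrase has $\tau_iL/A$ letters. Its $x$-part carries $s_iL$ bits and its $y$-part carries the other $(1-s_i)L$ bits. An $x$-phrase must collect $L$ bits, and it can take at most $s_iL$ of them from joint phrase $i$. Two neighboring $x$-phrases may, however, take the *same* bits.

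2. An informal example shows this double counting. Let $\beta=4$, $\gamma=2$ and $x=u_1u_1u_2u_2\cdots$, with random strings $u_i$ of length $L/4$, and let $y$ be random. A joint phrase covering $u_iu_i$ holds $L$ bits. So does an $x$-phrase covering $u_iu_{i+1}$, which has the same length. If both parsings can be kept in these positions, then $R_0=R_1$ although $R_2=B$. Lemma 2 below shows how to keep two parsings in prescribed positions.

3. The proof shows that $\mathcal G$ contains every vertex of $\mathcal B$ except $(A,B,B)$. Thus neither of the two sum-rate bounds of [4] dominates the other, and their difference ranges over all of $[-A,A]$. All further constraints concern the corner of the box near the missing vertex.

*Proof of Theorem 1.* Call a pattern *regular* if $\ell_i>0$, $s_i<1$ and $s_i\le\tau_i$ for all $i$. Concatenating patterns adds their values of $N,M,S,T$. Hence the closure of the set of points of regular patterns is convex. Let $\mathcal K$ be the convex hull of this closure and the point $E=(A,0,0)$. We will prove that

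$$\mathcal K\subseteq\mathcal G\subseteq\mathcal B\cap\mathcal P\subseteq\mathcal K .$$

**Lemma 1.** $\mathcal G\subseteq\mathcal B\cap\mathcal P$.

*Proof.* Let $k=L/A$, and let $w_1,\dots,w_M$ be the $x$-parts of the joint phrases. Define

$$s_i^\circ=1-\frac{\log c_{w_i}}L,\qquad \tau_i^\circ=\frac{|w_i|}k .$$

Then $nR_2=L\sum_i(1-s_i^\circ)$. Also $1-s_i^\circ\le\kappa\tau_i^\circ$, because $c_w\le\gamma^{|w|}$.

Discard the at most $\sqrt{2n}$ $x$-phrases that meet the unfinished joint phrase. The joint boundaries cut the other $x$-phrases into pieces. Give a piece $u$ of joint phrase $i$ the weight $\min\{s_i^\circ,|u|/k\}$. Let $\epsilon=L^{-1/3}$, and call an $x$-phrase *light* if its total weight is less than $1-\epsilon$.

We claim that there are $o(n/L)$ light phrases. Let $K=\lceil L^{1/3}\rceil$. At most $M/K$ phrases have more than $K$ pieces, and at most $n/L^2$ are longer than $L^2$. To count the others, put

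$$P(u)=\beta^{-|u|}+\frac1n\,\#\{\text{occurrences of }u\text{ in }x^n\}.$$

The sum of $P$ over the strings of any one length is at most 2. A piece $u$ of weight $r$ in joint phrase $i$ occurs at least $c_{w_i}=n^{1-s_i^\circ}$ times, so $P(u)\ge n^{-r}$. The product of $P$ over the pieces of a light phrase therefore exceeds $n^{\epsilon-1}$. Distinct phrases have distinct lists of pieces. The number of remaining light phrases is thus at most

$$n^{1-\epsilon}K(2L^2)^K=o(n/L),$$

which proves the claim.

Now give weight zero to all pieces of light phrases. In each of the $N$ other phrases, divide the weights by their total. Let $z_i$ be the total weight in the first $i$ joint phrases, and set

$$s_i=\min\Big\{1,\frac{s_i^\circ}{1-\epsilon}\Big\},\qquad \tau_i=\frac{\tau_i^\circ}{1-\epsilon}.$$

The $N$ phrases occupy the $N$ cells, and each weight has grown by a factor of at most $1/(1-\epsilon)$. Hence (3) holds. Moreover,

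$$T=(1+o(1))\,n/k,\qquad N=c(x^n)-o(n/L),\qquad S=\sum_i s_i^\circ+O(\epsilon M).$$

By (1), the point of this pattern is $\mathbf R(x^n,y^n)+o(1)$.

Since $N\le T$, $M-S\le\kappa T$ and $0\le S\le M$, the only constraint of $\mathcal B$ left to check is $R_0-R_2\le A$. Apply Gibbs' inequality with the distribution $\beta^{-|w|}/(|w|(|w|+1))$ on nonempty strings, and then concavity:

$$n(R_0-R_2)=\sum_wc_w\log\frac M{c_w}\le nA+2M\log\Big(1+\frac nM\Big)=nA+o(n).\qquad\square$$

For the next lemma, write $\mathbf F(t)=t\,\mathbf R(x^t,y^t)$, with $\mathbf F(0)=0$.

**Lemma 2.** *Let $\pi$ be the point of a regular pattern, and let $\xi>0$. For all large $n$, every pair of length $n_0\le n$ has an extension to length $n$ such that*
$$\|\mathbf F(t)-\mathbf F(n_0)-(t-n_0)\pi\|\le\xi n\qquad\text{for all } n_0\le t\le n .$$

*Proof.* Let $k=L/A$. Fix a small $\epsilon\in(0,1/6]$ with $s_i\le1-3\epsilon$ for all $i$. Implied constants may depend on the pattern and the alphabets. The construction stops when the length reaches $n$.

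*Step 1: a random skeleton.* A *piece* is an intersection of positive length between a segment and a cell, and its weight is its length. If $\ell_i<s_i$, raise the weight of one piece of segment $i$ by $s_i-\ell_i$. The weights in segment $i$ are then at most $s_i$, and their sum lies in $[s_i,\tau_i]$. The weights in each cell sum to at least 1.

Give segment $i$ a register of $\lfloor s_ik\rfloor$ letters of $\mathcal X$, and give each cell a register of $\lfloor(1-\epsilon)k\rfloor$ letters. A piece of weight $r$ in segment $i$ matches $\min\{\lceil rk\rceil,\lfloor s_ik\rfloor\}$ positions of the segment's register, one to one, with positions of its cell's register. By the bounds on the weights, we can choose these matchings so that every position of every register is used.

Fill the first segment's register uniformly at random, and go through the pieces from left to right. Each piece has at least one register that is not yet filled. If both are unfilled, fill one uniformly. Then copy the matched letters into the unfilled register and choose its other letters uniformly. In this way every register is uniformly distributed.

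The $x$-content of a piece is its list of matched letters. Pad the last piece of segment $i$ with zeros, so that the segment has $\tau_ik+O(1)$ letters. The $y$-content of segment $i$ consists of $\lfloor(1-s_i-3\epsilon)k/\kappa\rfloor$ fresh uniform letters followed by zeros, which fits by (3). The resulting string of pairs is the *skeleton*. Contents determine registers, so:

- the $x$-content of a cell is uniform on $\Theta(n^{1-\epsilon})$ strings;
- the $x$-content of segment $i$ is uniform on $\Theta(n^{s_i})$ strings;
- the joint content of a segment is uniform on $\Theta(n^{1-3\epsilon})$ strings.

*Step 2: terminators and bodies.* After each cell we will insert an *$x$-terminator*, which has zero $y$-part and length at most $h_1=\lceil2\epsilon k\rceil$. After each segment we will insert a *joint terminator*, which has zero $x$-part and length at most $h_2=\lceil6\epsilon k/\kappa\rceil\le2L$. If a cell and a segment end together, the $x$-terminator comes first.

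A *cell body* is a possible $x$-content of a cell, with runs of at most $2L$ zeros inserted at its start and between its pieces. A *segment body* is a possible joint content of a segment, with an arbitrary $x$-terminator inserted after each piece that ends a cell. A segment has at most one such piece, since $m_i<1$. There are thus $\tilde O(n^{1-\epsilon})$ bodies of each kind, all of length $O(L)$. A body and the lengths of its insertions determine the content, so each body arises from $\tilde O(1)$ contents.

*Step 3: preparation.* A dictionary has at most $n$ members. Hence an open phrase can be closed within $2L$ letters, and for a joint phrase this can be done with zero $x$-part. From a phrase boundary, a string $u$ can be *loaded* into the dictionary by repeatedly writing its shortest missing prefix. This takes at most $|u|^2$ letters.

Close the $x$-phrase and load all cell bodies into the $x$-dictionary. Close the joint phrase and load all segment bodies into the joint dictionary. Then close the $x$-phrase again, and finally close the joint phrase using a zero $x$-part. All this takes $\tilde O(n^{1-\epsilon})$ letters. It leaves us in a *ready* state: the joint parsing is at a boundary, and the open $x$-phrase is a run of at most $2L$ zeros.

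*Step 4: rounds.* Each round starts in a ready state and writes one skeleton. At the start of a round, call a body *crowded* if the relevant dictionary contains at least half of its extensions by a terminator of full length ($h_1$ for cell bodies, $h_2$ for segment bodies). Distinct bodies have distinct extensions. So at most $2n^{1-2\epsilon}$ cell bodies and $2n^{1-6\epsilon}$ segment bodies are crowded.

Call a string *heavy for $i$* if it was the $x$-part of the $i$-th joint phrase in at least $n^{1-s_i+\epsilon}$ earlier rounds. There are at most $n^{s_i-\epsilon}$ such strings, and each arises from $\tilde O(1)$ $x$-contents of segment $i$.

By Step 1 and a union bound, a random skeleton can give rise to a crowded body, or to a heavy $x$-part, with probability only $\tilde O(n^{-\epsilon})$. Choose a skeleton that cannot, and write it. After each cell or segment, insert a shortest terminator that closes the corresponding phrase.

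All bodies and their prefixes are in the dictionaries, so no phrase closes before its terminator. The required terminator exists, because the body was not crowded and the round adds only $O(1)$ phrases. The round therefore produces exactly $N$ $x$-phrases and $M$ joint phrases. It has length $(1+O(\epsilon))Tk$ and ends in a ready state.

*Step 5: counting.* Suppose that $K$ rounds are complete at time $t$. Then

$$KL=(t-n_0)A/T+O(\epsilon n).$$

By (1), the first and third coordinates of $\mathbf F$ have grown by $KLN+o(n)$ and $KLM+o(n)$.

For the second coordinate, split the joint phrases into $M+2$ classes: those of the initial pair, the $i$-th phrases of the complete rounds for each $i$, and the remaining $\tilde O(n^{1-\epsilon})$ phrases. Computing $\sum_wc_w\log c_w$ separately in each class changes the total by $O(n/L)$.

In class $i$, every multiplicity is at most $n^{1-s_i+\epsilon}+1$, and there are $\tilde O(n^{s_i+2\epsilon})$ distinct $x$-parts. The first fact bounds the contribution of the class from above. The second bounds it from below, by Jensen's inequality and (1). Both bounds equal $KL(1-s_i)+O(\epsilon n)$. So the second coordinate has grown by $KL(M-S)+O(\epsilon n)$. Taking $\epsilon$ small completes the proof. $\square$

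**Lemma 3.** *There are pairs of every length $n$ with $\mathbf R(x^n,y^n)\to E$.*

*Proof.* Let $k$ be the largest integer with $k^{3/2}\beta^k\le n$. By Bertrand's postulate, there is a prime $P$ in $(\beta^k/2,\beta^k]$. By Lempel's theorem, there is a cyclic string $\psi$ of length $P$ with distinct $k$-blocks. Let $e$ list all nonempty strings of length less than $k$, in order of length, so that $|e|=o(n)$. Let $x^n$ be the first $n$ letters of $e\psi\psi\psi\cdots$. We index the positions after $e$ by their residues modulo $P$.

The first $x$-phrases are the strings listed in $e$. Next come $P$ phrases of length $k$. Since $P$ is prime, they start once at each residue and return to residue 0. In the same way there follow $P$ phrases of length $k+1$, and so on. There are $O(\sqrt k)$ such stages, so $R_1\to A$.

Set $y=0$ along $e$, which gives at most $\beta^k=o(n/k)$ joint phrases. Let $G=\lceil k^{2/3}\rceil$ and $h=\lceil3\log k\rceil$. The multiples of $G$ in $[0,P)$ are *grid points*. A residue is *good* if it is a grid point or precedes one by less than $h$. We define the rest of $y$ one joint phrase at a time.

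If the phrase starts at a good residue, use $y=0$ until it closes. Such phrases from the same residue have distinct lengths. If $n_p$ of them start at residue $p$, then $\sum_p n_p^2\le2n$. There are $O(Ph/G)$ good residues, so the Cauchy–Schwarz inequality gives

$$\sum_pn_p=O\big(\sqrt{nPh/G}\big)=O\big(n\,h^{1/2}k^{-13/12}\big)=o(n/k).$$

Otherwise, choose $\ell\in[k-2G,k-G)$ such that advancing by $\ell$ reaches a grid point. Let $u$ be the next $\ell$ letters of $e\psi\psi\cdots$. Let $v\in\mathcal Y^\ell$ be the lexicographically first string such that $(u,v)$ is not in the dictionary. It exists because $u$ occurs at most $\beta^{2G}$ times per period, so that $c_u=O(\beta^{2G}k^{3/2})<\gamma^\ell$. Write $(u,v)$ until the phrase closes.

If it closes fewer than $h$ letters before the end of $(u,v)$, the next phrase starts at a good residue. This case therefore occurs $o(n/k)$ times.

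If it closes earlier, the minimality of $v$ forces $v$ to end in $h$ zeros. Read as an integer in base $\gamma$, the string $v$ is also at most $c_u$. This leaves at most $1+c_u\gamma^{-h}$ values of $v$ for each $u$, and each $(u,v)$ has at most $k$ prefixes. As phrases are distinct, this case occurs at most

$$k\big(\beta^{k-G}+n\gamma^{-h}\big)=O(n/k^2)$$

times. Hence $R_0\to0$, and so $R_2\to0$. $\square$

Given $\alpha\in(0,1)$, take the pair of length $\lfloor\alpha n\rfloor$ from Lemma 3 and extend it by Lemma 2. This approaches $\alpha E+(1-\alpha)\pi$ for any regular point $\pi$. By a diagonal argument, every point of $\mathcal K$ is approached along all lengths $n$. One inclusion remains.

**Lemma 4.** $\mathcal B\cap\mathcal P\subseteq\mathcal K$.

*Proof.* Use the coordinates $(a,b,d)=(R_1/A,\ R_2/B,\ (R_0-R_2)/A)$, in which $\mathcal B$ is the unit cube and $E=(1,0,0)$. Regular patterns with identical segments give the points

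$$\Big(\frac\ell\tau,\ \frac{1-s}{\kappa\tau},\ \frac s\tau\Big),\qquad 0<\ell\le s<1,\quad \ell \text{ rational},\quad \tau\ge\max\Big\{s,\frac{1-s}\kappa\Big\}.$$

Consider four choices: $\tau\to\infty$; $s\to0$ with $\tau=1/\kappa$; $s=\tau=\sigma$; and $s=\tau\to1$. In the last two, let $\ell\to0$ or $\ell\to s$. Together with $E$, they show that $\mathcal K$ contains all vertices of the cube except possibly $(1,1,0)$.

Suppose that a point of $\mathcal B\cap\mathcal P$ lies outside $\mathcal K$. A linear functional that strictly separates it from $\mathcal K$ has its unique maximum over the cube at $(1,1,0)$. After scaling, we obtain an inequality

$$\lambda a+\mu\kappa b-(\nu-\mu)d\le1,\qquad 0<\lambda\le1,\quad 0<\mu\kappa\le1,\quad \nu>\mu,$$

which holds on $\mathcal K$ and fails for some pattern. That pattern has positive *excess*

$$\lambda N-\sum_i(\tau_i+\nu s_i-\mu).$$

We will find a regular pattern with positive excess, which is a contradiction.

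By (3), each term of the sum is nonnegative. If segment $i$ contains a cell, then $s_i=1$. Delete that cell, lowering $\ell_i$, $\tau_i$ and $N$ by 1. This preserves (3) and does not lower the excess. Repeat until every $m_i<1$, and then delete the segments of length zero.

Suppose first that $\nu\kappa\ge1$. Whenever $s_i>\tau_i$, replace both numbers by $\max\{\tau_i,\sigma\}$, which preserves (3). If $\tau_i\ge\sigma$, the $i$-th term decreases. If $\tau_i<\sigma$, then $s_i\ge1-\kappa\tau_i$ shows that the term changes by at most $(\sigma-\tau_i)(1-\nu\kappa)\le0$. Finally, slightly lower any $s_i$ that equals 1. The result is regular and has positive excess.

Suppose now that $\nu\kappa<1$. The excess equals

$$\lambda N-(1-\nu\kappa)T-\nu D-(\nu-\mu)M .$$

By concatenating copies, we may assume that it exceeds 1. Put $z_0'=0$ and $z_i'=\max\{z_i,\,z'_{i-1}+\sigma\}$, stopping at the first index $M'\le M$ with $z'_{M'}\ge N$. Put

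$$\tau_i'=z_i'-z'_{i-1},\qquad s_i'=\max\{m(z'_{i-1},z_i'),\ 1-\kappa\tau_i'\}.$$

Each new segment either has length $\sigma$, or is longer and lies inside the old $i$-th segment. In both cases $s_i'<1$, $s_i'\le\tau_i'$ and $D_i'\le D_i$. Lower the last division point to $N$, keeping $s'_{M'}$ and $\tau'_{M'}$. The new pattern is regular, and $T'\le N+\sigma\le T+1$. Its excess is therefore still positive. $\square$

This completes the proof of Theorem 1.

## 5. Incompressible Sequences

We now consider the edge $R_1=A$, $R_2=B$ of the box. There, $x^n$ is incompressible and $y^n$ is incompressible given $x^n$.

Let $f(z)$ be the unique $z'>z$ with $\kappa(z'-z)+m(z,z')=1$. Explicitly, $f(z+1)=f(z)+1$, and

$$f(z)=z+\sigma\quad(0\le z\le1-\sigma),$$

$$f(1-q)=1+\min\Big\{\frac{1-\kappa q}{1+\kappa},\ \frac{1-(1+\kappa)q}{\kappa}\Big\}\quad(0\le q\le\sigma).$$

This is an increasing, piecewise linear homeomorphism. Let $\omega$ be its rotation number.

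**Theorem 2.** *For all $\beta,\gamma\ge2$, the point $(A,B,R_0)$ lies in $\mathcal G$ if and only if*
$$A/\omega\le R_0\le A+B .$$
*Each such point is the limit of $\mathbf R(x^n,y^n)$ along the prefixes of a single pair of infinite sequences. The equality $A/\omega=A+B$ holds if and only if $\gamma$ is an integer power of $\beta$.*

**Discussion.**

1. On this edge, the two-stage scheme of [4] has nominal rate $A+B$. The joint complexity can be as low as $A/\omega$.

2. If $\beta\ge\gamma^2$, then $f(\kappa)=\kappa+1$, so $\omega=1$. The pair can then be no more complex than $x$ alone.

3. For $1\le\kappa\le(1+\sqrt{17})/4$, we have $\omega=1/2$. Indeed, $f^2(0)=2\sigma\le1$. Also, with $q=1/(1+2\kappa)$, we have $f^2(-q)=q+\sigma\ge1-q$. For a ternary $x$ and a quaternary $y$, the least joint complexity is thus $\log9$, whereas a chain rule would give $\log12$.

*Proof of Theorem 2.* The upper bound on $R_0$ is part of $\mathcal B$. For the lower bound, take patterns whose points tend to $(A,B,R_0)$. Then $N/T\to1$ and $D/M\to0$. By concatenating copies, we may assume that $M\to\infty$.

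The function $\kappa(z'-z)+m(z,z')$ grows in $z'$ with slope at least $\kappa$. So (3) gives

$$z_i\le f(z_{i-1})+D_i/\kappa .$$

Since $f$ is increasing and Lipschitz, for each fixed $r$ there is a constant $C_r$ such that

$$z_{i+r}\le f^r(z_i)+C_r(D_{i+1}+\dots+D_{i+r}).$$

By (2), $N\le\lceil M/r\rceil(r\omega+1)+C_rD$. Hence $\limsup N/M\le\omega+1/r$ for every $r$, and so $R_0\ge A/\omega$.

For the direct part, take $z_i=f^i(0)$, $\tau_i=\ell_i$ and $s_i=m_i=1-\kappa\ell_i$. Stop at the first division point that reaches $N$, and lower it to $N$. These patterns are regular, and their points tend to $(A,B,A/\omega)$. The other endpoint is a limit of regular points by the proof of Lemma 4. Thus every point $\pi$ of the stated interval is a limit of regular points.

Now apply Lemma 2 repeatedly, doubling the length each time. Let the regular points tend to $\pi$, and let $\xi\to0$, slowly enough for the lemma to apply at all large lengths. The error at length $2^j$ is $o(2^j)$, and these errors sum to $o(t)$ by time $t$. This gives the infinite pair.

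Finally, $f(z)\ge z+\sigma$, with equality exactly when the open interval $(z,f(z))$ contains no integer. If $\kappa$ is an integer, then $f^{1+\kappa}(0)=1$, so $\omega=\sigma$.

If $\kappa$ is not an integer, fix $r\ge3/\sigma$. An orbit with $f^r(z)=z+r\sigma$ would visit two consecutive integers in steps of size $\sigma$. This is impossible, as $1/\sigma$ is not an integer. So the continuous periodic function $f^r(z)-z$ exceeds $r\sigma$ everywhere, and $\omega>\sigma$. Since $A/\sigma=A+B$, the proof is complete. $\square$

## 6. Explicit Regions

**Theorem 3.** *If $\beta\ge\gamma^2$, then $\mathcal G$ consists of the points of $\mathcal B$ that satisfy*
$$R_1\le\min\{2(R_0-R_2),\ R_0\}+A\Big(1-\frac{R_2}B\Big).$$

**Theorem 4.** *Let $\beta=\gamma$, and measure complexities in units of $\log\beta$. Then $\mathcal G$ consists of the points of $\mathcal B$ that satisfy all of the following inequalities:*

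$$2R_1+5R_2\le2+3R_0,\tag{I$_0$}$$

$$18R_1+24R_2\le18+13R_0,\tag{I$_1$}$$

$$54R_1+72R_2\le57+37R_0,\tag{I$_2$}$$

$$(4j+2)R_1+3\cdot2^jR_2\le3(2^j-1)+(2j+3)R_0,\qquad j=3,4,5,\dots\tag{I$_j$}$$

*Each inequality defines a different two-dimensional face of $\mathcal G$. In particular, no finite list of linear inequalities describes $\mathcal G$.*

**Discussion.** The first two comments refer to binary sequences. The points $Q$ and $P_j$ are defined in the proof of Theorem 4.

1. Combining (I$_1$) with $R_1\le1$ bounds the two-stage rate by the joint complexity, uniformly over all pairs:
$$\rho_{\rm LZ}(x^n)+\rho_{\rm LZ}(y^n|x^n)\le1+\tfrac{13}{24}\,\rho_{\rm LZ}(x^n,y^n)+o(1).$$
The points $E$ and $Q$ show that neither constant can be lowered.

2. By Theorem 2, $R_1=R_2=1$ forces $R_0=2$, but this implication is only logarithmically stable. Among points of $\mathcal G$ with $R_1,R_2\ge1-\epsilon$, the largest value of $2-R_0$ is
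$$\frac{1+o(1)}{2\log(1/\epsilon)}\qquad(\epsilon\to0).$$
For the upper bound, use (I$_j$) with $2^j$ of order $1/(\epsilon\log(1/\epsilon))$. For the lower bound, use $P_j$ with $j=\lceil\log(1/\epsilon)\rceil$.

3. For the other values of $\kappa$, Theorem 1 characterizes the region, but we have not listed its facets.

In both proofs we use periodic sequences of segments with an integer period. Truncating such a sequence to $[0,N]$ and letting $N\to\infty$ shows that the point computed from one period lies in $\mathcal P$. We also use the seven vertices of $\mathcal B$ found in the proof of Lemma 4.

*Proof of Theorem 3.* For a pattern, the two inequalities read

$$N\le2S+D/\kappa,\qquad N\le M+D/\kappa .$$

If segment $i$ contains a cell, then $s_i=1$ and $D_i/\kappa=\tau_i\ge\ell_i$. In that case $(z_{i-1},z_i]$ contains at most $1+D_i/\kappa$ integers. Otherwise $\ell_i\le2s_i$, and $(z_{i-1},z_i]$ contains at most one integer. Summing the lengths gives the first inequality, and counting the integers gives the second.

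For the direct part, note that $\kappa\le1/2$. The choice $z_i=i+\frac12$, $s_i=\frac12$, $\tau_i=1/(2\kappa)$ gives the point $(2B,B,2B)$. The choice $z_i=i+\kappa$, $s_i=1-\kappa$, $\tau_i=1$ gives $(A,B,A)$.

Both inequalities are tight at $E$. So the ray from $E$ through any other point that satisfies them continues to satisfy them. It leaves $\mathcal B$ through one of the faces $R_1=0$, $R_0-R_2=A$ or $R_2=B$. The first two faces are spanned by vertices in $\mathcal G$. On the third, the inequalities cut out the polygon spanned by the two points just found and three vertices in $\mathcal G$. Convexity completes the proof. $\square$

*Proof of Theorem 4.* Here $\kappa=1$, and a pattern has $1-R_2=D/T$. Inequality (I$_j$) therefore takes the form

$$\Lambda N\le\sum_iW_i,\qquad W_i=\eta D_i+s_i+2\theta,\qquad \Lambda=4\theta+\tfrac23,\tag{4}$$

with the parameters below. In every case $\Lambda\le\eta$.

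| $j$ | $\eta$ | $\theta$ | $g(t)$ for $0\le t\le\frac13$ |
|---|---|---|---|
| $0$ | $2/3$ | $0$ | not used |
| $1$ | $3$ | $7/12$ | $(\frac14-\frac32t)^+$ |
| $2$ | $19/5$ | $11/15$ | $\max\{0,\ \frac13-2t,\ \frac25-\frac{14}5t\}$ |
| $\ge3$ | $2^j-1$ | $j/3$ | $\max_{0\le i<j}\{\frac i3-(2^{i+1}-2)t\}$ |

*Step 1: a potential.* We construct a function $\chi$ on $[0,1]$ with four properties:

- (a) $\chi$ is nondecreasing and $2\eta$-Lipschitz, and $\chi(p)+\chi(1-p)=2\theta$;
- (b) $\chi(t)+\chi(\frac12-t)\ge0$ for $0\le t\le\frac12$;
- (c) $\chi(q)+\chi(\frac{1-q}2)\le\frac13-q$ for $0\le q\le\frac13$;
- (d) $2\chi(q)\le(3\eta-1)(q-\frac13)$ for $\frac13\le q\le1$.

For $j=0$, take $\chi=0$. For $j\ge1$, the function $g$ in the table is nonincreasing and $(\eta-1)$-Lipschitz. It vanishes on $[\frac16,\frac13]$, and $g(0)=\theta-\frac13$. Define

$$\chi(t)=-g(t)\quad(0\le t\le\tfrac13),\qquad \chi(\tfrac12-t)=\tfrac13-2t+g(2t)\quad(0\le t\le\tfrac16),$$

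and extend $\chi$ by the symmetry in (a). Properties (a) and (c) are immediate.

Property (b) reduces to $g(t)\le\frac13-2t+g(2t)$ on $[0,\frac16]$. For $j=1$, this follows from $\frac14-\frac32t\le\frac13-2t$. For $j=2$, it follows from $\frac25-\frac{14}5t\le\max\{\frac13-2t,\ \frac23-6t\}$. For $j\ge3$, the right side is the maximum in the table taken over $1\le i\le j$, and it is nonnegative.

For (d), the slope of $\chi$ on $[\frac13,1]$ exceeds $(3\eta-1)/2$ exactly on $[\frac12-h,\frac12+h]$. Here $h=\frac1{12}$ for $j=1,2$, and $h=2^{-j}/3$ for $j\ge3$. So it suffices to check $q=\frac13$, where both sides vanish, and $q=\frac12+h$. At the latter point, $\chi$ equals $1$ for $j=1$ and $\frac{13}{10}$ for $j=2$, which gives equality in (d). For $j\ge3$, it equals $(j+2-2^{1-j})/3$, and (d) becomes $\frac j3+\frac12\le2^{j-2}$, which is true.

These properties imply that, for $0\le q\le p\le1$,

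$$\chi(p)+\chi(q)\le\tfrac13-q+\eta\,(2p+q-1)^+.\tag{5}$$

If $q\le\frac13$, compare $\chi(p)$ with $\chi(\frac{1-q}2)$ using (a), and apply (c). If $q\ge\frac13$, compare $\chi(p)$ with $\chi(q)$ using (a), and apply (d). Note also that (a) and (b) give $\chi(\frac12)=\theta$ and $\chi\ge-\theta$.

*Step 2: the converse.* Put $\phi(p)=p+\theta-\frac16+\chi(p)$. By (3), $s_i\ge m_i$ and $D_i\ge(\ell_i+m_i-1)^+$.

Call segment $i$ *crossing* if $(z_{i-1},z_i]$ contains an integer, and *inner* otherwise. A crossing segment consists of two end pieces, of lengths $p\ge q\ge0$, with $r\ge0$ whole cells between them. We claim that

$$W_i\ge\phi(p)+\phi(q)+r\Lambda .$$

For $r=0$, this is (5). For $r\ge1$, we have $s_i=1\ge p$ and $D_i\ge p+q+r\ge(2p+q-1)^++r$. The claim then follows from (5) and $\eta\ge\Lambda$.

Accordingly, give $\Lambda$ to each of the $r$ whole cells, and give $\phi(p)$ and $\phi(q)$ to the cells of the two end pieces. The last crossing segment ends with an empty piece at $N$, which we assign to the first cell. An inner segment of length $\ell$ gives its cell

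$$W_i\ge\ell+2\theta+\eta(2\ell-1)^+.$$

Inner segments located at $N$ have nonnegative cost and can be ignored.

It remains to show that a cell made of two end pieces $p,q$ and $r$ inner segments $\ell_1,\dots,\ell_r$ receives at least $\Lambda$. Since $p+q+\sum_i\ell_i=1$, this amounts to

$$\chi(p)+\chi(q)+2\theta(r-1)+\eta\sum_{i=1}^r(2\ell_i-1)^+\ge0 .$$

For $r=0$, this is the symmetry in (a). For $r\ge2$, it follows from $\chi\ge-\theta$. For $r=1$ and $p\ge\frac12$, use $\chi(p)\ge\theta$ and $\chi(q)\ge-\theta$. For $r=1$ and $p<\frac12$, properties (a) and (b) give

$$\chi(q)\ge\chi(\tfrac12-p)-\eta(1-2p-2q)^+\ge-\chi(p)-\eta(2\ell_1-1)^+ .$$

This proves (4), and hence every (I$_j$), by Theorem 1.

*Step 3: the extreme points.* Take the division points $\pm\frac13$ modulo 1, with $s_i=\frac13$ and $\tau_i=\frac23$. This gives

$$V=\big(\tfrac34,\ 1,\ \tfrac32\big).$$

In the remaining examples, $\tau_i=\ell_i$ and $s_i=m_i$. Then $D_i=\ell_i+m_i-1$, and the point is $(1,\,1-D/N,\,M/N)$.

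Take the division points $\pm\frac13,\pm\frac56,\pm\frac{17}{12}$ modulo 4. In each period, the segment $[\frac{17}{12},\frac{31}{12}]$ has $D_i=\frac34$, and the other five have $D_i=0$. This gives

$$Q=\big(1,\ \tfrac{13}{16},\ \tfrac32\big).$$

For $j\ge2$, take the following $4j+1$ division points modulo $2j+1$:

$$j+\tfrac12,\qquad \pm\Big(i+\tfrac12-\tfrac{2^{-i}}6\Big),\qquad \pm\Big(i+1-\tfrac{2^{-i}}6\Big)\qquad(0\le i<j).$$

The two segments adjacent to $j+\frac12$ each have slack $2^{-j}/3$ in place of $D_i$, and all others have $D_i=0$. This gives

$$P_j=\Big(1,\ 1-\frac{2^{1-j}}{3(2j+1)},\ 2-\frac1{2j+1}\Big).$$

All these points lie in $\mathcal B$, and hence in $\mathcal G$. Substitution shows that every inequality is tight at $V$. In addition:

- (I$_0$) is tight at $E$ and $(0,1,1)$;
- (I$_1$) is tight at $E$ and $Q$;
- (I$_2$) is tight at $Q$ and $P_2$;
- (I$_j$) is tight at $P_{j-1}$ and $P_j$, for $j\ge3$.

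Each inequality is thus tight at three noncollinear points of $\mathcal G$, so it defines a two-dimensional face.

*Step 4: completeness.* Take a point of $\mathcal B$, other than $V$, that satisfies all the inequalities. The ray from $V$ through it continues to satisfy them. Since $V$ lies in the relative interior of the face $R_2=1$, the ray leaves $\mathcal B$ through one of the other five faces. By convexity, it suffices to show that the exit point lies in $\mathcal G$.

The faces $R_1=0$, $R_2=0$ and $R_0-R_2=1$ are spanned by vertices in $\mathcal G$. On the face $R_0=R_2$, inequality (I$_0$) reads $R_1+R_2\le1$, which leaves a triangle spanned by vertices in $\mathcal G$.

On the face $R_1=1$, consider the polygonal line through $E,Q,P_2,P_3,\dots$. Along it, $R_2$ increases from 0 toward 1, and the line converges to $(1,1,2)$. The inequalities with $j\ge1$ place $R_0$ on or above this line, and they force $R_0=2$ when $R_2=1$. The box gives $R_0\le R_2+1$. Both the polygonal line and the edge $R_0=R_2+1$ lie in $\mathcal G$, so the exit point does too. This completes the proof of Theorem 4. $\square$
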